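\documentclass[runningheads]{llncs}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{cite}

\newcommand{\race}{\operatorname{race}}
\newcommand{\inv}{\operatorname{not}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Chaos}{\operatorname{Chaos}}
\newcommand{\pind}{p_{\mathrm{ind}}}
\newcommand{\pch}{p_{\mathrm{ch}}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{On the Probability of Chaos in Hybrid Gene Regulatory Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A trajectory of a hybrid gene regulatory network (HGRN) is called chaotic if its sequence of discrete states is infinite and not eventually periodic, and indeterministic if it can branch. Wurm and Sun raised the problem of estimating how likely these behaviors are. We determine how hard this problem is. Fix a sufficiently large number of genes, each with at least two levels, and draw all celerities independently and uniformly from $[-1,1]$. Then the probability that a random starting point leads to indeterminism is a Chaitin $\Omega$ number, and the probability that the network admits chaos is not even hyperarithmetical. Moreover, the celerities that admit chaos form a subset of Euclidean space that is not Borel, and deciding chaos for rational celerities is $\Sigma^1_1$-complete.
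\end{abstract}

\section{Introduction}

Hybrid gene regulatory networks (HGRNs) \cite{cornillon} add time to the discrete models of Thomas \cite{thomas}. Each gene has finitely many levels and moves through them with a velocity, its celerity, that depends only on the current levels of all genes. Once the numbers of genes and levels are fixed, the networks thus form a family with finitely many real parameters.

The reachability analysis of Sun, Folschette and Magnin \cite{sun} is designed for regular trajectories. It is therefore important to know which networks have irregular ones, and how many do. Wurm and Sun \cite{ws} began this study. They show that HGRNs can simulate Turing machines, as was known for piecewise-constant derivative systems \cite{amp}. They also argue that a random network with two genes admits chaos with probability $0$, and that the probability of indeterminism tends to $1$ with the number of genes. One would like to have a criterion for chaos, and a way to compute both probabilities for networks of a given size.

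Undecidability of reachability does not rule this out, because a simulation that needs exact celerities concerns only a zero-set of networks. We show that both goals are nevertheless unattainable. The following statements hold for every fixed number of genes above some constant and all fixed numbers of levels, at least two per gene. Celerities are uniform in $[-1,1]$, and chaos has the meaning of \cite{ws}: an infinite sequence of discrete states that is not eventually periodic.
\begin{itemize}
\item The set of celerities that admit chaos is analytic but not Borel. So no criterion built from continuous functions of the celerities by countably many comparisons and limits characterizes chaos. For rational celerities, the existence of chaos is $\Sigma^1_1$-complete (Theorem \ref{borel}).
\item The probability that a random starting point leads to indeterminism is the halting probability of a universal prefix-free machine. In particular it is Martin-L\"of random, uncomputable and transcendental (Theorem \ref{main}).
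\item The probability that a random network admits chaos is $\Pi^1_1$-Martin-L\"of random. In particular it is not the limit of any computable sequence of rationals, and it cannot be defined in first-order arithmetic (Theorem \ref{main}).
\end{itemize}
The results on chaos remain true if only trajectories without indeterminism are counted.

The main idea is to let a network measure its own celerities. For each $\Sigma^1_1$ set $A\subseteq\mathbb R$ we construct an open box of networks, with a smooth coordinate $\vartheta$ on it, such that a network in the box admits chaos exactly if $\vartheta\in A$. This requires exact computation although every celerity is known only approximately. It also requires control of all trajectories, including those that start in states without any intended meaning.

Other notions of chaos are known to be undecidable for Hamiltonians given by formulas \cite{dacosta} and, in the Blum--Shub--Smale model, for the quadratic family \cite{arbieto}. Non-Borel problems are known in infinite-dimensional spaces of dynamical systems \cite{frw}. Random reals are known to arise as probabilities of behaviors of universal machines \cite{chaitin,bcp}, whereas no machine occurs in the definition of our probabilities. Gra\c{c}a and Zhong \cite{graca} construct smooth systems with a basin of attraction that stays uncomputable under perturbation. Our perturbations are constant in time, unlike the noise in \cite{ab}, for which robustness implies decidability.

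Several ingredients are borrowed. Numbers are stored as differences of firing times, as in spiking neural networks \cite{maass}. Offsets are cancelled by sending two samples through one device, which circuit designers call correlated double sampling \cite{enz}. The link between recurrence and $\Sigma^1_1$ sets is that of \cite{harel}, and the need to control all configurations is familiar from the immortality problem \cite{hooper}.

Section \ref{prelim} fixes the model and lists the facts from computability theory that we use. Section \ref{exact} shows how to compute exactly with inexact celerities. Section \ref{chaos} treats the set of chaotic networks and Section \ref{prob} the two probabilities. We close with open questions.

\section{Preliminaries and Random Networks}\label{prelim}

We use the model of \cite{sun,ws}. We exclude celerities equal to zero, which occur with probability $0$.

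\begin{definition}[HGRN]
A \emph{HGRN} on $N$ genes is a pair $(E,c)$, where $E=\prod_{i=1}^N\{0,\dots,n_i\}$ with all $n_i\ge1$ is the set of \emph{discrete states} and $c:E\to(\mathbb R\setminus\{0\})^N$ is the \emph{celerity function}. The set of \emph{hybrid states} is $E_h=[0,1]^N\times E$.
\end{definition}

\begin{definition}[Trajectory]
In a hybrid state $(\pi,d)$, the coordinate $\pi^i$ moves with velocity $c(d)^i$ towards the boundary $\pi^i=0$ or $\pi^i=1$. This is an \emph{output boundary} if there is a discrete state $d'$ behind it and $c(d')^i$ has the same sign as $c(d)^i$. Otherwise $\pi^i$ stops at the boundary while the other coordinates move on. A trajectory that lies on output boundaries immediately crosses one of them. If it has a choice, it meets \emph{indeterminism}.

Trajectories start off all boundaries, are followed as long as possible, and are not continued after infinitely many crossings. The \emph{itinerary} of a trajectory is its sequence of discrete states. A trajectory is \emph{chaotic} if its itinerary is infinite and not eventually periodic, and \emph{deterministic} if it never meets indeterminism.
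\end{definition}

\begin{definition}[Random networks]
Fix $E$. Let $c$ be uniform in $\mathcal C=([-1,1]\setminus\{0\})^{N|E|}$ and, independently, let $h$ be uniform in $E_h$.\footnote{The interval named in \cite{ws} is $[0,1]$, but the arguments there treat both signs as equally likely. With positive celerities only, no level could ever decrease.} Let $\Chaos(E)$ be the set of $c\in\mathcal C$ for which $(E,c)$ has a chaotic trajectory, and put
\begin{align*}
\pch(E)&=\Pr[c\in\Chaos(E)],\\
\pind(E)&=\Pr[\text{a trajectory of $(E,c)$ starting in $h$ meets indeterminism}].
\end{align*}
\end{definition}

A set is $\Sigma^0_1$ if it is effectively open; for sets of integers this means computably enumerable. It is $\Sigma^1_1$ if it has a definition by existential quantifiers over reals or integer sequences in front of an arithmetical condition, and $\Pi^1_1$ if its complement is $\Sigma^1_1$. The last two classes are closed under quantifiers over integers, and their sets are Lebesgue measurable \cite{mosch}.

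\begin{lemma}\label{upper}
The set of $(c,h)$ that lead to indeterminism differs from a $\Sigma^0_1$ set by a zero-set. The set of $(c,h)$ from which a chaotic trajectory starts is $\Sigma^1_1$, and so is $\Chaos(E)$. The same holds for deterministic chaotic trajectories.
\end{lemma}

\begin{proof}
For a finite word $w$ over $E$, let $R_w$ be the set of $(c,h)$ such that some trajectory from $h$ has an itinerary beginning with $w$. Quantifying over the times spent in the states of $w$ gives a first-order definition of $R_w$ in the ordered field of reals, computable from $w$. By Tarski's theorem, $R_w$ is semialgebraic and the rational boxes contained in it can be enumerated. They cover $R_w$ up to a zero-set.

The first set is the union of all $R_{wd}\cap R_{wd'}$ with $d\ne d'$. A trajectory is determined by its start and its itinerary. Hence a chaotic one starts in $h$ iff there is an infinite word, not eventually periodic, with $(c,h)\in R_w$ for each prefix $w$. Determinism adds the arithmetical condition that no prefix has two continuations. Finally, $\Sigma^1_1$ is closed under projection. \done
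\end{proof}

\begin{definition}[Random reals]
Let $\Gamma$ be $\Sigma^0_1$ or $\Pi^1_1$. A real $\xi$ is \emph{left-$\Gamma$} if $\{r\in\mathbb Q\mid r<\xi\}$ is in $\Gamma$. A \emph{$\Gamma$-test} is a $\Gamma$ set of pairs $(k,I)$, with $k\in\mathbb N$ and $I$ an open rational interval, such that the intervals paired with $k$ have total length at most $2^{-k}$. A real is \emph{$\Gamma$-ML-random} if no $\Gamma$-test covers it for every $k$.
\end{definition}

These are equivalent forms of Martin-L\"of randomness and of its $\Pi^1_1$ version \cite{hn,nies}. A $\Sigma^0_1$-ML-random real is not computable, and a $\Pi^1_1$-ML-random real is not hyperarithmetical. Both notions are invariant under invertible rational affine maps. We use the following facts. The first three hold for both choices of $\Gamma$.
\begin{description}
\item[(F1)] There is a prefix-free set $D\subseteq\{0,1\}^*$ in $\Gamma$ such that $\Omega_\Gamma=\sum_{\sigma\in D}2^{-|\sigma|}$ is $\Gamma$-ML-random \cite{chaitin,hn}.
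\item[(F2)] The measure of a $\Gamma$ subset of the unit cube is left-$\Gamma$ \cite[Chapters 1 and 9]{nies}.
\item[(F3)] Every $\Gamma$ relation on the integers contains the graph of a function that has the same domain and is again in $\Gamma$ \cite{mosch}.
\item[(F4)] A real in $(0,1)$ is left-$\Sigma^0_1$ and $\Sigma^0_1$-ML-random iff it is a \emph{Chaitin $\Omega$ number}, that is, the halting probability of a universal prefix-free machine \cite{chkw,ks}.
\end{description}

\section{Exact Computation with Inexact Celerities}\label{exact}

We first realize circuits whose errors are fixed in time, and then cancel these errors. A \emph{box} is a nonempty open box with rational corners.

\begin{definition}[Circuit]
A \emph{circuit} has state signals $y_1,\dots,y_m$. In each \emph{round}, a finite acyclic network of gates computes new values for them, which are then clipped to $[-20,20]$. The gates have rational parameters and are of four kinds:
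\begin{itemize}
\item a \emph{constant} $a$;
\item an \emph{adder} with inputs $u,v$ and output $u+\kappa v$, where $\kappa\in[-1,2]$ is its \emph{gain};
\item a \emph{race} $\race_{a,b}(u,v)$ with output $u+a$ if $u>v$ and $v+b$ if $v>u$; the case that is used is its \emph{outcome}, and at a \emph{tie} $u=v$ both outcomes are possible;
\item a \emph{floored race}, which is a race applied to $\max(u,0)$ and $\max(v,0)$.
\end{itemize}
An \emph{$\varepsilon$-distortion} of the circuit changes each parameter and each clipping bound by at most $\varepsilon$, and adds an offset of modulus at most $\varepsilon$ on each wire. These changes are the same in all rounds.
\end{definition}

Note that the coefficient of $u$ in a distorted adder, and that of the larger input in a distorted race, is still exactly $1$.

\begin{lemma}\label{circuit}
For every circuit there is an $N_1$ with the following property. Let $E$ have at least $N_1$ genes, let $\varepsilon>0$ and let $y^0\in\{-1,0,1\}^m$. Then there are boxes $U\subseteq\mathcal C$ and $S\subseteq E_h$ such that each $c\in U$ determines an $\varepsilon$-distortion of the circuit, and:
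\begin{enumerate}
\item[(a)] Every trajectory of $(E,c)$ that crosses a boundary eventually \emph{follows a run} of the distorted circuit. This means that the rest of its itinerary consists of blocks of equal length, one per round, that correspond bijectively to the lists of outcomes of the races; that it meets indeterminism exactly at ties; and that both outcomes of a tie can be taken.
\item[(b)] Trajectories from $S$ follow a run from their first crossing on, with initial values within $\varepsilon$ of $y^0$. Each initial value is a non-constant affine function of one coordinate of the starting point on which the other initial values do not depend. Likewise, arbitrary initial values in $[-10,10]$ are obtained from a suitable starting point.
\item[(c)] Each gain is a rational function of $c$ over $\mathbb Q$ that takes its undistorted value at the center of $U$. It is a non-constant affine function of one celerity on which no other gain depends.
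\end{enumerate}
\end{lemma}

\begin{proof}
Insert fan-out gates, which copy their input, so that each wire has one producer and one consumer. Each state signal becomes a \emph{state wire} that is read by one fan-out gate and written by another. Number the gates $1,\dots,L$ in an order of evaluation, with these readers first and these writers last. We may assume that $\varepsilon$ is small. Divide all signals by a large integer $V$, so that they have modulus below $1/2$ in every $\varepsilon$-distortion. Put $P=20(L+1)$ and $H=6P$.

\medskip\noindent\emph{Step 1: Timers.}
We first describe an ideal system of \emph{timers}, each with a value $z\in[0,H]$. There is one timer for each wire and one \emph{master} $\star$. Each floored race has an \emph{opener}, and each adder has an opener, a \emph{resumer} and a \emph{closer}.

The system has a mode $M_0$, and a mode $M_j$ for each adder $j$. All timers decrease with speed $1$, except that in $M_j$ the first input of adder $j$ has speed $2$ and its output has speed $2+\kappa$. A timer $g$ \emph{fires} when it is at $0$ in a prescribed mode $m(g)$; in other modes it waits at $0$. Firing switches to a mode $m'(g)$ and changes some timers. Unless stated otherwise, $m(g)=m'(g)=M_0$ and $g$ sets itself to $5P$, which is too large to run out within a round.

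A round begins when the master fires, and we count time $t$ from that moment. Each wire $g$ has a \emph{due time} $t_g$, determined by its consumer, and \emph{carries} the signal $v$ if $z_g=t_g+v-t$. Gate $j$ works in the time slot $[T,T+20)$, where $T=20j$.
\begin{itemize}
\item The master sets itself to $P$ and clips each state wire $g$ to the interval $[t_g-20/V,\,t_g+20/V]$. It sets each opener to its $T$, each closer to its $T+14$, the output $l$ of a constant $a$ to $t_l+a$, and all other timers to $5P$.
\item The input of a fan-out gate is due at $T+2$. It sets each output $l$ to $t_l-T-2$, plus $P$ if $l$ is a state wire.
\item Both inputs of a race are due at $T+2$. The first input sets the output $l$ to $t_l-T-2+a$, and the second sets it to $t_l-T-2+b$. The one that fires later prevails. In a floored race, the opener replaces $z$ by $\max(z-2,0)$ for both inputs.
\item The inputs $u,v$ of adder $j$ are due at $T+9$ and $T+2$. The opener switches to $M_j$. After time $2+v$ the second input fires in $M_j$, switches to $M_0$ and sets the resumer to $10$. After a further time $5+u-2v$ the first input fires and sets the output $l$ to $t_l-T-5+2\kappa$. Then the resumer fires and switches to $M_j$. After a further time $2-v$, at $t=T+14$, the closer fires in $M_j$ and switches to $M_0$.
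\end{itemize}
In the last case the output decreases by $(5-u+2v)+(2+\kappa)(2-v)$ after being set, so it ends up carrying $u+\kappa v$. Thus the system evaluates the circuit, and every timer fires exactly once per round.

\medskip\noindent\emph{Step 2: Genes.}
The \emph{threshold} of a gene is the boundary between its levels $0$ and $1$. Each timer becomes a gene whose levels are rescaled to length $H$. At level $0$, its value $z$ is its distance from the threshold. We add \emph{auxiliary} genes: a helper $\bar g$ for each timer $g$, and a gene $\phi_j$ for each adder $j$. Let $N_1$ be the number of genes so far.

We write a discrete state with levels in $\{0,1\}$ as the set of genes at level $1$, and put $M_0=\emptyset$ and $M_j=\{\phi_j\}$. With $m=m(g)$ and $m'=m'(g)$, the firing of $g$ is the path
\begin{equation}\label{path}
m\ \to\ m\cup\{g\}\ \to\ m\cup\{g,\bar g\}\ \to\ m'\cup\{g,\bar g\}\ \to\ m'\cup\{\bar g\}\ \to\ m',
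\end{equation}
where the middle arrow is omitted if $m=m'$. Each arrow changes one gene. The inner states of these paths are \emph{transit states}. Modes and transit states are \emph{legal}.

In a transit state, the gene that changes next approaches its threshold at one level per time unit. Apart from this, in all legal states, all auxiliary genes and all timers at level $1$ recede from their thresholds at two levels per time unit. In the modes, timers move as in Step 1.

In the transit states, each of which is meant to last one time unit, timers at level $0$ get the following velocities $\dot z$. Here $\eta>0$ is a small rational.
\begin{itemize}
\item A timer that sets itself to $s$ has velocity $s$ in the last transit state.
\item Any other timer that is set to $s$ has velocities $2H$ and $s-H$ in the last two transit states.
\item A timer that is clipped to $[a,b]$ has velocities $H-b$, $-(H-b+a)$ and $a$ in the three transit states of the master.
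\item For $z\mapsto\max(z-2,0)$, the velocity in the last transit state is $-2$.
\item All remaining velocities are $\eta$, except that those of the master are $-\eta$.
\end{itemize}
Any further genes of $E$ are at level $0$ and have celerity $-1$ in legal states.

It remains to treat the illegal states. On a line of discrete states in direction $i$, legal states occur only at levels $0$ and $1$. We can therefore choose $c(d)^i=\pm1$ for illegal $d$ so that any two neighbors on the line that are not both legal have opposite signs. Then illegal states can be neither entered nor left.

The only adjacent legal states are those joined by an arrow in (\ref{path}) and the pairs $M_0,M_j$. In the latter case $\phi_j$ recedes on both sides. Along an arrow, the changing gene approaches before the crossing and recedes after it. So the output boundaries are exactly the arrows, and genes stop at all other boundaries.

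Let $U$ consist of all celerity functions that differ from this one by less than $\delta$ in each entry, where $\delta$ is rational and small compared with $\eta$. All signs are constant on $U$. At the end we undo the rescaling of the levels and change the unit of time, so that $U\subseteq\mathcal C$. Fix $c\in U$. From now on, a \emph{constant} is a number that depends only on $c$.

\medskip\noindent\emph{Step 3: Arbitrary starting points.}
Every legal state has an output boundary, so a trajectory that starts in a legal state fires infinitely often. Let $\lambda_i$ be the distance of the relevant helper from its threshold, in levels, at the beginning of the $i$-th complete firing.

Suppose that a transit state is entered with the next gene to change at distance $\lambda$. When it is left, all genes receding at two levels per time unit have distance at least $\min(1,3\lambda/2)$. These include the helpers of all other timers and, unless the transit state is the last one, the gene that ends the following transit state. It follows that
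\[\lambda_{i+1}\ge\min(1,3\lambda_i/2)\]
if two different timers fire. If the same timer fires twice in a row, the last transit state leaves it at $z\ge P\lambda_i/2$. It then needs more than time $\lambda_i$ to return to $0$, its helper recedes meanwhile, and the same inequality holds. As the start is off all boundaries, the same argument gives $\lambda_1>0$.

Hence $\lambda_i=1$ for all large $i$. Call these firings \emph{settled}. In a settled firing, each transit state has a constant duration $1+O(\delta)$. In particular, the trajectory has infinite duration.

Suppose that the master has no settled firing. Then it eventually stays at $0$, because it decreases in all legal states outside its own transit states. The mode $M_0$ is entered infinitely often, and must then be left at once by the firing of another timer at $0$. After a settled firing, this is possible only if the opener of a floored race has just fired and the other timer is one of its inputs. The firing of that input returns to $M_0$ with only the master at $0$, a contradiction.

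After a settled firing of the master, the mode is $M_0$, the state wires are clipped, and all other timers have constant values. This is the beginning of a round.

\medskip\noindent\emph{Step 4: The errors form a distortion.}
Measure each timer in units of its actual speed in $M_0$. Then all timers have speed exactly $1$ in $M_0$, so time spent there changes no difference $z_g-z_\star$. We read the signal of a wire from this difference. A settled firing sets timers to constants, shifts them by constants, or shifts and clips them by constants. These constants are within $O(\eta)$ of the ideal ones. For small $\eta$ the timers therefore fire in the order of Step 1, in which only the order of the two inputs of each race is open.

Call a timer \emph{waiting} during a slot if it has already been set for use in a later slot or round. We show, slot by slot, that the gate acts as a distorted gate and that $z_g-z_\star$ changes by a constant for every waiting timer $g$. The second claim implies that $z_\star$ is constant whenever an opener fires.

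When the input $u$ of a fan-out gate fires, $z_\star=\mathrm{const}-u$. Hence the outputs receive $u+\mathrm{const}$. The same holds for the later input of a race, with a constant that depends on the outcome. Both inputs fire exactly once, so the total shift of a waiting timer does not depend on their order. In a floored race, the opener first turns the value of each input $u$ into $\max(u+\mathrm{const},0)$. Two output boundaries are met at once exactly when both inputs of a race are at $0$ in $M_0$. Either may then fire; the other is lifted by about $3\eta$ and fires next.

For adder $j$, let $\beta_u,\beta_v,\beta_l$ be the speeds of its inputs and its output in $M_j$. The first stay in $M_j$ lasts $\tau=v/\beta_v+\mathrm{const}$. The resumer makes the time then spent in $M_0$ constant. The closer therefore makes the second stay in $M_j$ last $\mathrm{const}-\tau$. The total time in each mode is constant, so the master and all waiting timers change by constants. The first input fires after time $u-\beta_u\tau+\mathrm{const}$ in $M_0$. Hence the output receives
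\[u+(\beta_l-\beta_u)\tau+\mathrm{const}\;=\;u+\frac{\beta_l-\beta_u}{\beta_v}\,v+\mathrm{const}.\]
This proves (a) for small $\eta$. It also proves (c), where the distinguished celerity is that of $l$ in $M_j$.

For (b), start in $M_0$ with the master in $(1,1+\delta)$, the wire $g$ of $y_j$ within $\delta$ of $t_g+1+y^0_j/V$, the other timers in $(2,3)$, and all other genes anywhere inside level $0$. These states form $S$. The first firing is a settled firing of the master. The resulting value of $y_j$ is an affine function of the starting values of $g$ and the master only, and it is non-constant in the former. By moving $g$ we obtain every value in $[-10,10]$. \done
\end{proof}

\begin{definition}[Scaling machine]
A \emph{scaling machine} is a finite program with real registers $x_j$. Each line is an assignment
\[x_k:=x_i,\qquad x_1:=\mu x_1,\qquad x_1:=\nu x_1,\qquad x_1:=\alpha,\qquad x_1:=x_1-\gamma\]
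with one successor, a \emph{test} or a \emph{choice} with two successors, or the line \emph{stop}, which repeats forever. The parameters $\mu,\nu,\alpha,\gamma$ are fixed reals within $0.01$ of $\frac18,2,1,2$. A test succeeds if $x_1>1.1$, fails if $x_1<0.9$, and may do either in between. A choice may take either successor. The \emph{trace} of a run is its sequence of lines together with the branches taken. We put
\[\vartheta=\frac{\log(1/\mu)}{\log\nu}.\]
\end{definition}

\begin{definition}[Window]
A \emph{window} of $E$ is a triple $(U,S,\vartheta)$ of boxes $U\subseteq\mathcal C$ and $S\subseteq E_h$ and a smooth computable function $\vartheta:U\to\mathbb R$ that equals $3$ at the center of $U$ and has a nowhere vanishing partial derivative.
\end{definition}

\begin{lemma}\label{machine}
Fix a scaling machine. Every $E$ with sufficiently many genes has a window $(U,S,\vartheta)$ in which each $c\in U$ determines parameters $\mu,\nu,\alpha,\gamma$ with $\vartheta(c)=\log(1/\mu)/\log\nu$, such that:
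\begin{enumerate}
\item[(a)] If $(E,c)$ has a chaotic trajectory, then some run of the machine, from some line and some register contents, has a trace that is not eventually periodic.
\item[(b)] Every trajectory from $S$ executes a run from the first line with initial contents in $[-0.1,0.1]$, as long as all contents stay in $[-6,6]$. Both branches of every choice can be taken. If the execution lasts forever and its trace is not eventually periodic, the trajectory is chaotic. For almost every start in $S$, the execution meets indeterminism exactly at choices.
\item[(c)] For any contents in $[-6,6]$ there is a starting point whose trajectories execute runs from the first line with these contents as in (b), and meet indeterminism only at choices.
\end{enumerate}
\end{lemma}

\begin{proof}
We build a circuit and apply Lemma \ref{circuit} with a small $\varepsilon$.

\medskip\noindent\emph{Derived gates.}
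Let $K=200$ and call a signal $\pm K+O(\varepsilon)$ a \emph{bit}. Define
\begin{gather*}
\inv(v)=\race_{K,-2K}(0,v),\qquad \sign(v)=\inv(\inv(v)),\\
\operatorname{switch}(s;u,v)=\race_{0,0}\bigl(\race_{0,-2K}(u,s),\ \race_{0,-2K}(v,\inv(s))\bigr).
\end{gather*}
Let $|u|,|v|\le K/2$. In a distortion, $\sign(v)$ is one of two fixed bits, according to whether $v$ lies above or below a number of size $O(\varepsilon)$. Only its first race can tie. For a bit $s$, the switch returns $u$ if $s<0$ and $v$ if $s>0$, plus an offset that depends only on the selection. The outcomes of its races also depend only on the selection. Trees of switches select among several signals and, with constant leaves and sign gates, compute all Boolean functions of bits.

A \emph{choice gate} is a sign gate whose first race is replaced by the floored race of $-1$ and $v$. For $v$ near $1$ it has no tie. For $v$ near $-1$ it ties in every distortion and can return either bit.

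\medskip\noindent\emph{Control.}
A line takes eight rounds. The \emph{control state} consists of the line, the number of the round and the branch taken in this line. It is stored in state signals $\pm1$, each read by one sign gate. Invalid codes count as stop.

Register $j$ uses three \emph{data signals} $p_j,q_j,w_j$. Primes denote new values. In every round $p_j'=q_j$, through a direct wire, while $q_j'$ and $w_j'$ are selected by switches according to the control state. Each adder mentioned below is a single gate shared by all lines. A \emph{guard} of sign gates checks in every round that all data signals have modulus below $10$, and otherwise sends the control to stop. There we select $q_j'=w_j'=0$. If the guard never fails, no data signal is ever clipped.

\medskip\noindent\emph{Assignments.}
Absorb the offset of the direct wire into $q_j$, so that $p_j'=q_j$ holds exactly. The content of register $j$ at the beginning of a line is $x_j=p_j-q_j$.

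In rounds 1 and 2 we select $w_j'=0$. Suppose that both rounds select $q_k'=\kappa p_i$, where $\kappa$ is $1$ (no adder) or the actual gain $\mu$ or $\nu$ of an adder $0+\frac18p_1$ or $0+2p_1$. Both rounds then have the same offset $t$, and together they produce
\[(p_k,q_k)=(\kappa p_i+t,\ \kappa q_i+t).\]
So the new content is exactly $\kappa x_i$. This realizes copying, scaling and, with $i=k$ and $\kappa=1$, leaving a register unchanged. Selecting $q_1'=1$ and then $q_1'=0$ gives $x_1:=\alpha$ for a fixed $\alpha=1+O(\varepsilon)$. Selecting $q_1'=p_1-2$ and then $q_1'=p_1$ gives $x_1:=x_1-\gamma$ for a fixed $\gamma=2+O(\varepsilon)$.

The other six rounds keep $p_j$ and $q_j$ from drifting. Round 3 selects $q_j'=p_j$ and $w_j'=p_j$. Rounds 4 and 5 select $q_j'=p_j-w_j$ and $w_j'=w_j$. If $\kappa_j=-1+O(\varepsilon)$ is the actual gain of this adder, the three rounds act as
\[(p_j,q_j)\mapsto\bigl(q_j+\kappa_jp_j+t_j,\ (1+\kappa_j)p_j+t_j'\bigr)\]
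with fixed $t_j,t_j'=O(\varepsilon)$. Afterwards $q_j=O(\varepsilon)$, and $x_j$ has become $-x_j+t_j-t_j'$. This map on $x_j$ is an involution. Rounds 6 to 8 repeat rounds 3 to 5, so they restore $x_j$ exactly and again leave $q_j=O(\varepsilon)$.

\medskip\noindent\emph{Branches.}
One more state signal $r$ is updated by $r'=r/2$. A sign gate receives $p_1-q_1+r-1$ in round 1 of a test and $-1$ in all other rounds. A choice gate receives $-1$ in round 1 of a choice and $1$ in all other rounds. Their results select the branch. Once $r=O(\varepsilon)$, which is eventually the case, the tested signal is $x_1-1+O(\varepsilon)$, as required.

\medskip\noindent\emph{Verification.}
Consider any run of the distorted circuit. If it reaches stop, its outcomes are eventually constant. Otherwise the guard never fails, and from some round on the circuit executes a run of the machine. The outcomes of a round then determine, and are determined by, the control state and the branch taken. So they are eventually periodic iff the trace is. With Lemma \ref{circuit}(a), this proves (a).

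Let $y^0$ encode round 1 of the first line, with all other signals $0$. For (c), start instead with $p_j=x_j$, $q_j=w_j=0$ and a small $r$. While the contents stay in $[-6,6]$, the formulas above keep all data signals below $7$ in modulus, so the guard neither fails nor ties. Apart from choices, a tie can occur only in a test. Fix $c$, all initial values except that of $r$, and the outcomes before some test. The tested signal is then a non-constant affine function of the initial $r$. Hence only countably many initial values of $r$ lead to a tie in a test. With Lemma \ref{circuit}(b), this proves (b) and (c). By Lemma \ref{circuit}(c), $(U,S,\vartheta)$ is a window. \done
\end{proof}

\section{The Set of Chaotic Networks}\label{chaos}

We now program scaling machines to examine their own parameter $\vartheta$. By copying through $x_1$, every operation can be applied to every register. We represent $n\in\mathbb N$ by $\alpha\mu^n$, so that zero, successor and copying are available. The following routines work on scratch copies of their arguments.
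\begin{description}
\item[$\operatorname{count}(x)$:] Set a counter $k$ to zero. While the test of $x$ fails, multiply $x$ by $\nu$ and increment $k$. Return $k$.
\item[$\operatorname{less}(x,y)$:] Call $\operatorname{count}(x)$ and $\operatorname{count}(y)$ and discard the results. While the tests of $x$ and $y$ both fail, multiply both by $\nu$. Return true iff the test of $\nu y$ fails.
\item[$\operatorname{guess}$:] This routine has two private registers $e,f$. Set a counter $a$ to zero and test $f$. If the test fails, increment $a$ one or more times, until a choice ends the loop. If it succeeds, repeatedly increment $a$ and multiply $e$ by $\nu^2$ until the test of $e$ succeeds, and then subtract $\gamma$ from $e$. Return $a$.
\end{description}
A \emph{for-loop} sets a counter $i$ to zero and, while $\operatorname{less}(i,b)$ is true, executes its body and increments $i$. The body changes neither $i$ nor the bound $b$. A \emph{bounded program} is built from assignments and the three routines by concatenation, case distinctions and for-loops.

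\begin{lemma}\label{routines}
\begin{enumerate}
\item[(a)] If $x$ represents $n$, then $\operatorname{count}(x)$ returns a $k$ with $|k-n\vartheta|<2$.
\item[(b)] Every primitive recursive function is computed by a bounded program without choices.
\item[(c)] For every infinite sequence of positive integers there are initial contents of $e$ and $f$ with which successive calls of $\operatorname{guess}$ return this sequence and use no choice.
\item[(d)] A bounded program started at any line with any real contents either terminates or has an eventually periodic trace.
\end{enumerate}
In (a) to (c), all values that are computed lie in $[0,5]$.
\end{lemma}

\begin{proof}
(a) The loop ends with $\alpha\nu^{k-n\vartheta}=\alpha\mu^n\nu^k\in[0.9,2.3]$.

(b) Let $x,y$ represent $n,m$. The last loop of $\operatorname{less}$ ends with $\max(x,y)\in[0.9,2.3]$. If $n\ge m$, then $y\ge x$ and $\nu y>1.1$. If $n<m$, then $\nu y\le2.3\mu\nu<0.9$. So $\operatorname{less}$ decides $n<m$, and for-loops work as usual. Programs with zero, successor, copying and for-loops compute all primitive recursive functions \cite{mr}.

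(c) For the sequence $a_1,a_2,\dots$ take $f=2$ and
\[e=\gamma\sum_{i\ge1}\nu^{-2(a_1+\dots+a_i)}.\]
Every sum of this form lies in $(0,0.7)$. After fewer than $a_1$ passes through the loop, $e$ is again of this form and its test fails. After $a_1$ passes it equals $\gamma$ plus the sum for $a_2,a_3,\dots$, and its test succeeds.

(d) The loops inside the three routines contain no further loops, and all passes through one of them except the last have the same trace. A run that stays in such a loop forever is therefore eventually periodic.

A complete call of $\operatorname{less}(x,y)$ on arbitrary reals can return true only if $0<y<x$. Indeed, $\operatorname{count}$ does not terminate on non-positive arguments, and if $y\ge x$, the last loop can only end with $y\ge0.9$. Each complete pass through a for-loop multiplies the content of $i$ by $\mu$ and preserves that of $b$. So the loop is continued only finitely often. The claim follows by induction on the program. \done
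\end{proof}

\begin{theorem}\label{realize}
Let $A\subseteq\mathbb R$ be $\Sigma^1_1$. Every $E$ with sufficiently many genes has a window $(U,S,\vartheta)$ such that for all $c\in U$:
\begin{enumerate}
\item[(a)] If $\vartheta(c)\notin A$, then no trajectory of $(E,c)$ is chaotic.
\item[(b)] If $\vartheta(c)\in A$, then $(E,c)$ has a deterministic chaotic trajectory, and some chaotic trajectory starts in each point of $S$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $A$ as the projection of $\bigcap_{j\ge1}G_j$, where the sets $G_j\subseteq\mathbb R\times\mathbb N^{\mathbb N}$ are uniformly $\Sigma^0_1$. Enumerate $G_j=\bigcup_{a\ge1}I_{j,a}\times C_{j,a}$ primitive recursively, with cylinders $C_{j,a}$ and possibly empty open rational intervals $I_{j,a}$. For $s=(a_1,\dots,a_\ell)$ with $\ell\ge1$, let $I(s)=\bigcap_jI_{j,a_j}$ if the cylinders $C_{j,a_j}$ have a common point, and $I(s)=\emptyset$ otherwise. Then $I$ is primitive recursive and decreases when $s$ is extended, and
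\begin{equation}\label{souslin}
\vartheta\in A\iff\exists a_1,a_2,\dots\ \ \forall\ell:\ \vartheta\in I(a_1,\dots,a_\ell).
\end{equation}

Code the finite sequences of positive integers by a primitive recursive bijection with $\mathbb N$. Our machine sets $s$ to the empty sequence and then repeats the following \emph{stage}, in which every auxiliary counter is initialized before it is used.
\begin{enumerate}
\item Set $s'$ to zero, increment it in a for-loop with bound $s$, and copy $s'$ to $s$.
\item Guess $a$ and $n$, append $a$ to $s$, and let $k=\operatorname{count}(n)$.
\item Stop unless $[(k-2)/n,(k+2)/n]\subseteq I(s)$.
\end{enumerate}
Step 1 changes nothing if $s$ represents a number. Its purpose is that, whenever it terminates, $s$ does represent a number. Take the window that Lemma \ref{machine} gives for this machine.

Suppose that $(E,c)$ has a chaotic trajectory. By Lemma \ref{machine}(a), some run has a trace that is not eventually periodic. By Lemma \ref{routines}(d), this run completes infinitely many stages. After step 1 of the first complete stage, all computations are carried out on represented numbers and are correct. By Lemma \ref{routines}(a), each later stage extends $s$ and verifies $\vartheta\in I(s)$. So $\vartheta\in A$ by (\ref{souslin}), which proves (a).

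Now let $\vartheta\in A$, with $a_1,a_2,\dots$ as in (\ref{souslin}). Choose positive integers $n_\ell\to\infty$ with
\[[\vartheta-4/n_\ell,\ \vartheta+4/n_\ell]\subseteq I(a_1,\dots,a_\ell).\]
A run that guesses $a_1,n_1,a_2,n_2,\dots$ never stops, however the uncertain tests are answered. It has infinitely many stages of unbounded length, so its trace is not eventually periodic. Its contents stay in $[-6,6]$. From a point of $S$, the test of $f$ fails and these guesses can be made by choices. By Lemmas \ref{routines}(c) and \ref{machine}(c), they are also made by a deterministic trajectory. \done
\end{proof}

The window depends on $A$, and we know only that $\vartheta(U)$ is some neighborhood of $3$. We therefore place copies of a given set in every such neighborhood. For $k\ge1$ and $X\subseteq(0,1)$ put
\[\psi_k(t)=3+2^{-k}(1+t),\qquad J_k=\psi_k((0,1)),\qquad X^*=\bigcup_{k\ge1}\psi_k(X).\]
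The intervals $J_k$ are disjoint. If $X$ is $\Sigma^0_1$, $\Sigma^1_1$ or $\Pi^1_1$, then so is $X^*$.

\begin{theorem}\label{borel}
For every $E$ with sufficiently many genes, $\Chaos(E)$ is analytic but not Borel, and the set of its rational points is $\Sigma^1_1$-complete. The same holds if only deterministic chaotic trajectories are counted.
\end{theorem}

\begin{proof}
The upper bounds follow from Lemma \ref{upper}. For a $\Sigma^1_1$ set $X\subseteq(0,1)$, apply Theorem \ref{realize} to $X^*$. Consider the line through the center of $U$ in the direction of the non-vanishing derivative. For large $k$, the function $\psi_k^{-1}\circ\vartheta$ maps a segment of this line homeomorphically onto $(0,1)$. A point of the segment admits chaos, in either sense, iff its image lies in $X$.

Taking for $X$ a $\Sigma^1_1$ set that is not Borel \cite{mosch} gives the first claim. For the second, let $Z\subseteq\mathbb N$ be $\Sigma^1_1$-complete and $X=\bigcup_{n\in Z}(2^{-n-1},2^{-n})$. Given $n$, we can search for a rational point $c$ of the segment with image in $(2^{-n-1},2^{-n})$, because $\vartheta$ is computable. Then $c$ admits chaos iff $n\in Z$. \done
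\end{proof}

\section{The Probabilities of Indeterminism and Chaos}\label{prob}

We need a counterpart of Theorem \ref{realize} for indeterminism.

\begin{lemma}\label{open}
Let $O\subseteq\mathbb R$ be $\Sigma^0_1$. Every $E$ with sufficiently many genes has a window $(U,S,\vartheta)$ such that almost every $(c,h)\in U\times S$ leads to indeterminism iff $\vartheta(c)\in O$.
\end{lemma}

\begin{proof}
Write $O=\bigcup_jI_j$ with a primitive recursive sequence of possibly empty open rational intervals. For $n=1,2,\dots$ let the machine compute $k=\operatorname{count}(n)$ and check whether $[(k-2)/n,(k+2)/n]\subseteq I_j$ for some $j\le n$. If so, it executes one choice and stops. By Lemma \ref{routines}, it reaches the choice iff $\vartheta\in O$. Now apply Lemma \ref{machine}(b). \done
\end{proof}

A window covers only a small part of the parameter space, and we know little about the rest. The next lemma shows that the rest cannot cancel its contribution. For $\Sigma^0_1$ it is known \cite{chkw}; the proof below covers both classes.

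\begin{lemma}\label{sum}
Let $\Gamma$ be $\Sigma^0_1$ or $\Pi^1_1$. If $\xi$ and $\zeta$ are left-$\Gamma$ and $\xi$ is $\Gamma$-ML-random, then $\xi+\zeta$ is $\Gamma$-ML-random.
\end{lemma}

\begin{proof}
By (F3), a function with graph in $\Gamma$ assigns to each rational $a<\xi+\zeta$ two rationals $r_a<\xi$ and $r_a'<\zeta$ with $r_a+r_a'>a$. If $\xi+\zeta\in(a,b)$, then
\[r_a<\xi<b-r_a'<r_a+b-a.\]
Given a $\Gamma$-test that covers $\xi+\zeta$, replace each interval $(a,b)$ by $(r_a,r_a+b-a)$, and omit it if $r_a$ is undefined. The result is a $\Gamma$-test that covers $\xi$. \done
\end{proof}

\begin{theorem}\label{main}
There is an $N_0$ such that for every $E$ with at least $N_0$ genes:
\begin{enumerate}
\item[(a)] $\pind(E)$ is a Chaitin $\Omega$ number.
\item[(b)] $1-\pch(E)$ is left-$\Pi^1_1$ and $\pch(E)$ is $\Pi^1_1$-ML-random. In particular, $\pch(E)$ is not hyperarithmetical.
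\end{enumerate}
Statement (b) also holds for the probability that the network has a deterministic chaotic trajectory, and for the probability that some chaotic trajectory starts in the random point $h$.
\end{theorem}

\begin{proof}
For (a), let $\Gamma=\Sigma^0_1$ and let $G\subseteq\mathcal C\times E_h$ be the event of indeterminism. For (b) and its variants, let $\Gamma=\Pi^1_1$ and let $G$ be the complement of the event in question. By Lemma \ref{upper}, $G$ is in $\Gamma$ up to a zero-set. So $\Pr[G]$ is left-$\Gamma$ by (F2).

Take $D$ from (F1). For a binary word $\sigma$ let $B_\sigma=(0.\sigma,\ 0.\sigma+2^{-|\sigma|})$, and put $X=\bigcup_{\sigma\in D}B_\sigma$. This union is disjoint and lies in $\Gamma$. For (a), apply Lemma \ref{open} to $X^*$. For (b), apply Theorem \ref{realize} to $\mathbb R\setminus X^*$. These two sets do not depend on $E$, and they determine $N_0$. In both cases we obtain a window such that, for almost all $(c,h)\in U\times S$,
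\begin{equation}\label{event}
(c,h)\in G\iff\vartheta(c)\in X^*.
\end{equation}

Near the center of $U$, one partial derivative of $\vartheta$ is bounded and bounded away from zero, and at the center $\vartheta=3$. Hence there are a $k$ and a box of parallel segments in this direction, each of which is mapped onto a superset of $J_k$ with a common Lipschitz constant. Put
\[Q_\sigma=\{(c,h)\in U\times S\mid\vartheta(c)\in\psi_k(B_\sigma)\},\]
and let $Q$ be this set for the empty word. By Fubini's theorem there is a rational $\rho>0$ with $\Pr[Q_\sigma]\ge\rho2^{-|\sigma|}$ for all $\sigma$. By (\ref{event}), $G\cap Q$ is the disjoint union of the $Q_\sigma$ with $\sigma\in D$, up to a zero-set. Therefore
\[\Pr[G]=\rho\,\Omega_\Gamma+\sum_{\sigma\in D}\bigl(\Pr[Q_\sigma]-\rho2^{-|\sigma|}\bigr)+\Pr[G\setminus Q].\]

All three summands are left-$\Gamma$. The sets $Q_\sigma$ are uniformly $\Sigma^0_1$, so the terms of the middle sum are non-negative and uniformly left-$\Sigma^0_1$. A rational lies below this sum iff it lies below the sum over some finite subset of $D$, which is a $\Gamma$ condition. The same argument applies to $\rho\,\Omega_\Gamma$. The complement of $Q$ is $\Sigma^0_1$ up to the boundary of $U\times S$ and two level sets of $\vartheta$, all of which are zero-sets. So $\Pr[G\setminus Q]$ is left-$\Gamma$ by (F2).

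The first summand is $\Gamma$-ML-random. By Lemma \ref{sum}, so is $\Pr[G]$, and hence so is $1-\Pr[G]$. This proves (b) and its variants, and (a) follows from (F4). \done
\end{proof}

\section{Conclusion and Further Questions}

For HGRNs with sufficiently many genes, chaos has no Borel criterion, and the probabilities of chaos and indeterminism are as complicated as their definitions permit. Our constructions use many genes and very small windows. They rule out algorithms that work to arbitrary precision, but not useful estimates to a fixed precision.

The following questions remain open:
\begin{description}
\item[1.)] What is the least number of genes for which Theorems \ref{borel} and \ref{main} hold? Is $\pch(E)$ computable for three genes?
\item[2.)] Do these theorems hold for the induced HGRNs of \cite{ws}, with random weights? Our treatment of the illegal states does not yield induced networks.
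\item[3.)] How complicated is the probability that the trajectory from a random starting point is both deterministic and chaotic?
\item[4.)] What changes if chaos is required to mean positive entropy?
\end{description}

\end{document}
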